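# WHY DOES THE MINIMUM VOLUME ENCLOSING SIMPLEX IDENTIFY THE ENDMEMBERS FROM NOISELESS, SUFFICIENTLY PURE EDGE PIXELS? A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In blind hyperspectral unmixing, the minimum volume enclosing simplex (MVES) can recover the endmembers even if no pixel is pure. Ma, Lin, Li and Chi showed this for noiseless mixtures of $N$ linearly independent endmembers. Their condition is that, for each ordered pair of endmembers, some pixel mixes only those two and gives the first a weight above $2/3$ (if $N=3$) or above $1/2$ (if $N\ge4$). We give a short, self-contained proof of their theorem. Each facet of a competing simplex is tested against a single pixel, and the resulting linear inequalities bound a determinant term by term. The proof uses no pixel purity measure, cone duality or Hadamard inequality. It treats all $N\ge3$ at once, and needs only that the weights exceed $2/N$.

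***Index Terms***— Hyperspectral unmixing, minimum volume enclosing simplex, identifiability, edge pixels, elementary proof

## 1. INTRODUCTION

Blind hyperspectral unmixing seeks the spectra of the materials in a scene, called endmembers, from pixels in which those spectra are mixed. Under linear mixing, the pixels lie in the simplex spanned by the endmembers. Craig [1] proposed to estimate that simplex by the minimum volume enclosing simplex (MVES) of the data. Without noise, the estimate is exact if every endmember occurs as a pure pixel [2]. Ma, Lin, Li and Chi [3] showed that, for $N\ge 3$ endmembers, suitably placed pixels on the edges of the simplex can replace the pure pixels.

We know of two routes to their theorem. The first is sketched in [3] and carried out in [4]. It introduces a *uniform pixel purity level* $\gamma$, defined by the largest truncated ball contained in the convex hull of the abundances. One theorem shows that $\gamma>1/\sqrt{N-1}$ implies identifiability, and another bounds $\gamma$ from below using the edge pixels.

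The second route replaces the first of these theorems by a result of Fu, Ma, Huang and Sidiropoulos [5], whose argument is the simplest earlier one that we know; see also [6, Ch. 4]. It assumes the *sufficiently scattered condition* (cf. [7]). Duality of second-order cones bounds the Euclidean row norms of a change-of-basis matrix. Hadamard's inequality and the arithmetic–geometric mean (AM–GM) inequality then bound its determinant. In the equality case the matrix is orthogonal, and a further clause of the condition forces it to be a permutation. To reach the theorem of [3], one must still verify the condition for edge pixels. This follows from the lower bound on $\gamma$ and the equivalence of the two conditions, proved in [8].

Both routes pass through a Euclidean ball, although the hypothesis and the conclusion concern only polytopes. This suggests a question:

*Can the edge-pixel theorem be read directly from the linear constraints that the edge pixels impose?*

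We show that it can. From [5] we keep the change-of-basis matrix and the plan of bounding each row by its sum before applying AM–GM. The new step is to subtract from each row its second smallest entry, and to measure what remains in the $\ell_1$ norm. The row bound then follows from one pixel, and the determinant bound from the definition of the determinant.

Our notation is as follows. The all-one vector is $\mathbf 1$, the $i$th unit vector is $\mathbf e_i$, and $\|\mathbf x\|_1=\sum_i|x_i|$. Inequalities between vectors or matrices hold entrywise. We write conv for the convex hull and vol for $(N-1)$-dimensional volume.

## 2. PROBLEM STATEMENT AND BACKGROUND

The setting is that of [3]. We observe noiseless pixels

$$\mathbf x_n=\mathbf A\mathbf s_n,\qquad n=1,\dots,L. \tag{1}$$

The columns of $\mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N}$ are the endmembers, and $\mathbf s_n\in\mathbb R^N$ lists the abundances in pixel $n$. Three conditions hold throughout:

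- i) $\mathbf s_n\ge\mathbf 0$ and $\mathbf 1^T\mathbf s_n=1$ for all $n$;
- ii) $\operatorname{rank}\mathbf A=N$;
- iii) $\operatorname{rank}[\mathbf s_1,\dots,\mathbf s_L]=N$.

Given $N$, the MVES problem is

$$\begin{aligned}\min_{\mathbf b_1,\dots,\mathbf b_N\in\mathbb R^M}\quad&\operatorname{vol}(\operatorname{conv}\{\mathbf b_1,\dots,\mathbf b_N\})\\ \text{s.t.}\quad&\mathbf x_n\in\operatorname{conv}\{\mathbf b_1,\dots,\mathbf b_N\},\quad n=1,\dots,L.\end{aligned}\tag{2}$$

Following [3], we say that *perfect identifiability* holds if the solutions of (2) are exactly the orderings of $\mathbf a_1,\dots,\mathbf a_N$.

The true simplex $\mathcal T_a=\operatorname{conv}\{\mathbf a_1,\dots,\mathbf a_N\}$ is feasible, and a simplex determines its vertices. So we must show that every other feasible simplex has larger volume. If all the pure pixels are present, every feasible simplex contains $\mathcal T_a$ and this is clear. Without them, a feasible simplex may cut off corners of $\mathcal T_a$.

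## 3. THE MAIN RESULT

The pure pixels are replaced by the following hypothesis.

**Assumption 1 (edge pixels)** *To each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,N\}$ there correspond a pixel index $n(i,j)$ and a weight $\alpha_{ij}\in[0,1]$ with*

$$\mathbf s_{n(i,j)}=\alpha_{ij}\mathbf e_i+(1-\alpha_{ij})\mathbf e_j. \tag{3}$$

**Theorem 1** *Consider the noiseless model (1) under i)–iii), with $N\ge3$. If Assumption 1 holds with $\alpha_{ij}>2/N$ for all $i\ne j$, then perfect identifiability holds.*

Since $2/N\le1/2$ for $N\ge4$, Theorem 1 contains the whole of the main result of [3].

**Corollary 1 ([3], Claim 1)** *Under (1), i)–iii) and Assumption 1, perfect identifiability holds in each of these cases:*

1. *$N=3$ and every $\alpha_{ij}>2/3$;*
2. *$N\ge4$ and every $\alpha_{ij}>1/2$.*

The threshold $2/N$ already appears in the derivation in [3], where $\alpha_{ij}>1/2$ is assumed as well. Our proof does not use that second requirement. For $N\ge5$, one mixed pixel may therefore serve as both $n(i,j)$ and $n(j,i)$; see Section 5.

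## 4. PROOF OF THE MAIN RESULT

Assume the hypotheses of Theorem 1. Let $\mathbf B=[\mathbf b_1,\dots,\mathbf b_N]$ be feasible for (2), and suppose that $\mathcal T_b=\operatorname{conv}\{\mathbf b_1,\dots,\mathbf b_N\}$ differs from $\mathcal T_a$. We prove that $\operatorname{vol}\mathcal T_b>\operatorname{vol}\mathcal T_a$.

The first step is the standard passage to a determinant. By ii) and iii), some $N$ pixels are linearly independent. They lie in both $\mathcal T_a$ and $\mathcal T_b$, so these are $(N-1)$-dimensional simplices with the same affine hull. Let the columns of $\mathbf Q\in\mathbb R^{N\times N}$ be the barycentric coordinates of $\mathbf a_1,\dots,\mathbf a_N$ with respect to $\mathcal T_b$, so that $\mathbf A=\mathbf B\mathbf Q$. The barycentric coordinates of $\mathbf x_n$ are then $\mathbf Q\mathbf s_n$, and

$$\mathbf 1^T\mathbf Q=\mathbf 1^T,\qquad \mathbf Q\mathbf s_n\ge\mathbf 0\ \text{ for all }n,\qquad \operatorname{vol}\mathcal T_a=|\det\mathbf Q|\,\operatorname{vol}\mathcal T_b. \tag{4}$$

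The last identity is the usual formula for the volume of a simplex in barycentric coordinates.

If $\mathbf Q\ge\mathbf 0$, then $\mathcal T_a\subsetneq\mathcal T_b$ and we are done. It remains to show that $|\det\mathbf Q|<1$ when $\mathbf Q$ has a negative entry.

The second step tests a row of $\mathbf Q$ against one pixel.

**Lemma 1** *Let $\mathbf q\in\mathbb R^N$ satisfy $\mathbf q^T\mathbf s_n\ge0$ for all $n$. Then there is a number $c$ with*

$$\|\mathbf q-c\mathbf 1\|_1\le\mathbf 1^T\mathbf q,$$

*and the inequality is strict if $\mathbf q$ has a negative entry.*

*Proof.* Let $q_i\le q_j$, with $i\ne j$, be the two smallest entries of $\mathbf q$. Put $c=q_j$ and $d=q_j-q_i\ge0$. The $i$th entry of $\mathbf q-c\mathbf 1$ is $-d$ and the others are non-negative, so

$$\|\mathbf q-c\mathbf 1\|_1=\mathbf 1^T\mathbf q-Nc+2d .$$

By (3), $0\le\mathbf q^T\mathbf s_{n(i,j)}=c-\alpha_{ij}d$. Hence

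$$Nc\ \ge\ N\alpha_{ij}\,d\ \ge\ 2d,$$

which proves the inequality. Since $N\alpha_{ij}>2$, equality forces $d=0$ and then $c=0$. In that case the smallest entry of $\mathbf q$ is $0$. ∎

The last step shows that the shifted rows still control the determinant.

**Lemma 2** *Let $\mathbf Q\in\mathbb R^{N\times N}$ have rows $\mathbf r_1^T,\dots,\mathbf r_N^T$ that add up to $\mathbf 1^T$. For any numbers $c_1,\dots,c_N$, put $w_k=\|\mathbf r_k-c_k\mathbf 1\|_1$. Then*

$$|\det\mathbf Q|\le\Big(\frac{w_1+\dots+w_N}{N}\Big)^{N-1}.$$

*Proof.* Order the rows so that $w_N$ is the largest of the $w_k$. Add all other rows to the last, which becomes $\mathbf 1^T$. Then subtract $c_k\mathbf 1^T$ from row $k$ for each $k<N$. The resulting matrix $\mathbf P$ has the same determinant. Expanding it over permutations $\pi$ gives

$$|\det\mathbf Q|\le\sum_{\pi}\prod_{k<N}|P_{k,\pi(k)}|\le\prod_{k<N}\sum_{l=1}^N|P_{kl}|=w_1\cdots w_{N-1},$$

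where the second inequality holds because $\pi$ is determined by its first $N-1$ values. Now apply AM–GM, noting that the mean of $w_1,\dots,w_{N-1}$ is at most the mean of $w_1,\dots,w_N$. ∎

To finish, suppose that $\mathbf Q$ has a negative entry. By (4), Lemma 1 supplies a shift $c_k$ for every row, with strict inequality for at least one row. Thus

$$w_1+\dots+w_N<\mathbf 1^T\mathbf Q\mathbf 1=N,$$

and Lemma 2 gives $|\det\mathbf Q|<1$. This proves Theorem 1. ∎

We add a remark on the role of the shift. Bounding a determinant by the product of the $\ell_1$ norms of its rows is classical. Applied to $\mathbf Q$ itself, that bound is too weak, because a row with a negative entry has $\ell_1$ norm larger than its sum. The argument of [5] avoids this loss by using Euclidean norms. Here the sum-to-one constraint avoids it: the rows add up to $\mathbf 1^T$, so constants can be removed from them by row operations.

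## 5. NUMERICAL EXAMPLES

The two examples below are computed exactly and are not part of the proof.

The first shows that the threshold cannot be relaxed for $N=3$ or $N=4$. Reflect $\mathcal T_a$ through its centroid, so that $\mathbf b_k=\frac2N\sum_l\mathbf a_l-\mathbf a_k$. This is a different simplex of the same volume, with

$$\mathbf Q=\tfrac2N\mathbf 1\mathbf 1^T-\mathbf I,\qquad \mathbf Q\mathbf s_n=\tfrac2N\mathbf 1-\mathbf s_n .$$

It encloses the data exactly when no abundance exceeds $2/N$. Let the data consist of the pixels (3), with all $\alpha_{ij}=2/3$ if $N=3$, or all $\alpha_{ij}=1/2$ if $N=4$. Then the reflected simplex is feasible, and perfect identifiability fails. Every row of $\mathbf Q$ has $c=2/N$, $d=1$ and $w_k=1$, so the bounds in both lemmas become equalities.

For the second, let $N\ge5$ and take as abundance vectors only the edge midpoints $\mathbf m_{ij}=(\mathbf e_i+\mathbf e_j)/2$. Condition iii) holds because $\mathbf e_i=\mathbf m_{ij}+\mathbf m_{ik}-\mathbf m_{jk}$ for distinct $i,j,k$. As $1/2>2/N$, Theorem 1 gives perfect identifiability from these $N(N-1)/2$ pixels. In the absence of pure pixels, the hypothesis of Corollary 1 requires twice as many.

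## 6. CONCLUSIONS AND DISCUSSIONS

We have proved the noiseless edge-pixel theorem of [3] in full, for every $N\ge3$ and under the single threshold $\alpha_{ij}>2/N$. The proof uses one linear constraint per facet, row operations, the expansion of a determinant, and AM–GM.

The argument is tailored to edge pixels. It does not reprove the more general criteria of [4, 5], which also cover data with no pixels on the edges. Robustness to noise has been established under an expanded scattering condition in [9]. It would be interesting to know whether Lemmas 1 and 2 lead to simpler error bounds when edge pixels are present.
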